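# A short proof of strong convergence of the viscosity approximation method for the split generalized equilibrium problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Phuengrattana and Klanarong showed that a viscosity iteration in real Hilbert spaces converges strongly to a common solution of three problems: a monotone split generalized equilibrium problem, a variational inequality for an inverse strongly monotone mapping, and a fixed point problem for a compact-valued nonexpansive mapping. They assume that a common solution exists, that the mapping is single-valued at its fixed points, and that the parameters satisfy certain control conditions. We give a short proof of their full theorem. It estimates one residual along one subsequence and settles all three problems by one equality-case argument. The only result quoted beyond basic Hilbert space theory is the existence of the resolvents that define the iteration. The selection rule and the conditions on successive parameter differences in the original statement are not needed.

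**Keywords** Split generalized equilibrium problems · Variational inequalities · Viscosity approximation · Nonexpansive multivalued mappings · Hilbert spaces

**Mathematics Subject Classification** 47H09 · 47H10 · 47J25

## 1 Introduction

Throughout, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence.

The *variational inequality problem* for $D:C\to H_1$ has the solution set
$$VI(C,D)=\{x\in C:\langle Dx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
The *generalized equilibrium problem* for $F_1,\varphi_1:C\times C\to\mathbb R$ has the solution set
$$GEP(F_1,\varphi_1)=\{x\in C:F_1(x,y)+\varphi_1(x,y)\ge0\ \ \forall y\in C\}.$$
Given a second pair $F_2,\varphi_2:Q\times Q\to\mathbb R$, the *split generalized equilibrium problem* of Kazmi and Rizvi [9] asks for a point of
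$$SGEP(F_1,\varphi_1,F_2,\varphi_2)=\{x\in GEP(F_1,\varphi_1):Ax\in GEP(F_2,\varphi_2)\}.$$

Moudafi's *viscosity approximation method* [13] seeks a fixed point of a nonexpansive mapping $S$ through
$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)Sx_n,$$
where $g$ is a contraction. Constant $g$ gives Halpern's method [8], which Kazmi and Rizvi [10] adapted to solve split equilibrium, variational inequality and fixed point problems simultaneously. Phuengrattana and Klanarong [15, Theorem 3.1] then obtained strong convergence for a viscosity scheme with generalized equilibria and a multivalued $S$.

The proof in [15], which is the only one we know, has six steps. It compares consecutive iterates in order to apply Suzuki's lemma [18], and it shows that seven residuals tend to zero. It then identifies weak cluster points by a separate argument for each problem.

A shorter route is known for comparable single-valued schemes. It rests on Maingé's two-case argument [12], or on abstract convergence theorems such as that of Aoyama and Kohsaka [2]. See Aoyama [1] and, for a recent scheme with equilibrium and variational inequality steps, Sulaver [17]. That route avoids comparing consecutive iterates. It still requires uniform descent estimates for the inner steps, the convergence of their residuals to zero, and a passage to the weak limit for each of them.

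In this paper we dispense with the asymptotic analysis of the inner steps. We compose them into one nonexpansive mapping $W_\theta$, whose parameter $\theta$ ranges over a compact set. The outer convex combination supplies the only residual that we need, and it shows that the relevant weak limit $w$ satisfies $w\in SW_\theta w$ for some $\theta$. At that point the nonexpansiveness inequalities become equalities, so $w$ solves all three problems. We use no abstract convergence theorem, no lemma of Suzuki or Maingé, no case distinction and no maximal monotone operator.

The individual tools are known, and our contribution is their arrangement.

- Fixed points of compositions were studied through the equality case by Bruck and Reich [5]. A simplification in a similar spirit, for a different scheme, is [16].
- Estimate (3.2) follows Byrne [6], and the description of a fixed point set by half-spaces appears in Bauschke and Combettes [3].
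- Step 2 below is the argument of Opial [14] and Lami Dozo [11] with a parameter added. In [15] it is applied to $S$ alone.
- Keeping a residual divided by $\alpha_n$ inside the recursion is a device from the literature on split fixed point problems; compare Wang and Xu [19]. The last lines of Step 3 are the usual proof of Xu's lemma [20].

## 2 Preliminaries

In this section $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The metric projection $P_C$ is characterized, for $u\in C$, by
$$u=P_Cx\iff\langle x-u,y-u\rangle\le0\quad\forall y\in C.\tag{2.1}$$
If $\alpha,\beta,\gamma\ge0$ have sum $1$, then
$$\|\alpha a+\beta b+\gamma c\|^2\le\alpha\|a\|^2+\beta\|b\|^2+\gamma\|c\|^2-\beta\gamma\|b-c\|^2.\tag{2.2}$$
Indeed, on expanding, the right side exceeds the left by $\alpha\beta\|a-b\|^2+\alpha\gamma\|a-c\|^2$.

Let $K(C)$ be the family of nonempty compact subsets of $C$, with the Hausdorff metric $\mathcal H$. For $S:C\to K(C)$ put $F(S)=\{x\in C:x\in Sx\}$. The mapping $S$ is *nonexpansive* if $\mathcal H(Sx,Sy)\le\|x-y\|$ for all $x,y\in C$, that is, if
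$$\operatorname{dist}(v,Sy)\le\|x-y\|\qquad\forall x,y\in C,\ v\in Sx.\tag{2.3}$$

**Definition 2.1** Let $\sigma>0$. A mapping $B:C\to H$ is *$\sigma$-inverse strongly monotone* if
$$\langle Bx-By,x-y\rangle\ge\sigma\|Bx-By\|^2\qquad\forall x,y\in C.$$
It is *firmly nonexpansive* if this holds with $\sigma=1$.

Expanding the square shows that $J$ is firmly nonexpansive exactly when, for all $x,y$,
$$\|Jx-Jy\|^2+\|(x-y)-(Jx-Jy)\|^2\le\|x-y\|^2.\tag{2.4}$$
In that case $J$ is nonexpansive and $I-J$ is firmly nonexpansive. The next two lemmas are standard, and we include their proofs.

**Lemma 2.2** *Let $J:H\to H$ be firmly nonexpansive, let $B:C\to H$ be $\sigma$-inverse strongly monotone, and let $0<\mu<2\sigma$. Then $R=J(I-\mu B)$ is nonexpansive. If $\|Rx-Ry\|=\|x-y\|$, then $Bx=By$ and $Rx-Ry=x-y$.*

*Proof* Put $e=Bx-By$. Both claims follow from
$$\|Rx-Ry\|^2+\|(x-y-\mu e)-(Rx-Ry)\|^2\le\|x-y-\mu e\|^2\le\|x-y\|^2-\mu(2\sigma-\mu)\|e\|^2,$$
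where we used (2.4) and then Definition 2.1. □

**Assumption 2.3** The bifunctions $F,\varphi:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$ and $\varphi(x,x)\ge0$;
- (A2) $F(x,y)+F(y,x)\le0$ and $\varphi(x,y)+\varphi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$, and $\varphi(\cdot,y)$ is upper semicontinuous;
- (A4) $F(x,\cdot)$ and $\varphi(x,\cdot)$ are convex and lower semicontinuous.

These are the seven conditions of [15, Assumption 2.8], together with the monotonicity of $\varphi$ required in [15, Theorem 3.1]. We omit the coercivity clause of that assumption.

The iteration is defined by means of a classical existence theorem ([4]; see also [7, Lemma 2.12]): *if $G:C\times C\to\mathbb R$ has the four properties listed for $F$ in (A1)–(A4), then for each $r>0$ and $x\in H$ there is $u\in C$ with*
$$G(u,y)+\frac1r\langle y-u,u-x\rangle\ge0\qquad\forall y\in C.\tag{2.5}$$
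Under Assumption 2.3 this applies to $G=F+\varphi$, since (A1) and (A2) force $\varphi(x,x)=0$.

**Lemma 2.4** *Let Assumption 2.3 hold and let $G=F+\varphi$. The solution $u$ of (2.5) is unique. Denote it by $T_r^{(F,\varphi)}x$, or briefly $T_rx$. Then:*

1. *$T_r:H\to C$ is firmly nonexpansive;*
2. *$T_rx=x$ if and only if $x\in GEP(F,\varphi)$;*
3. *$r\mapsto T_rx$ is continuous on $(0,\infty)$ for each $x\in H$.*

*Proof* Let $u$ and $v$ solve (2.5) for the data $(r,x)$ and $(s,x')$. Test each inequality at the other solution and add. By (A2),
$$\Big\langle u-v,\ (x-u)-\frac rs(x'-v)\Big\rangle\ge0.$$
For $r=s$ this reads $\|u-v\|^2\le\langle u-v,x-x'\rangle$, which gives uniqueness and (1). Putting $u=x$ in (2.5) then gives (2). For $x=x'$ it reads $\|u-v\|^2\le(1-r/s)\langle u-v,x-v\rangle$. Hence $\|T_rx-T_sx\|\le|1-r/s|\,\|x-T_sx\|$, which gives (3). □

By (2.1), $P_C=T_1^{(0,0)}$, so $P_C$ is firmly nonexpansive too.

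## 3 Main results

We state the theorem under the conditions that the proof uses. The original statement is Corollary 3.3.

**Theorem 3.1** *Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. Let $D:C\to H_1$ be $\tau$-inverse strongly monotone, $S:C\to K(C)$ nonexpansive, and $g:C\to C$ a contraction with coefficient $k\in(0,1)$. Let $(F_1,\varphi_1)$ on $C$ and $(F_2,\varphi_2)$ on $Q$ satisfy Assumption 2.3. Suppose that*
$$\Gamma=F(S)\cap SGEP(F_1,\varphi_1,F_2,\varphi_2)\cap VI(C,D)\ne\emptyset$$
*and that $Sp=\{p\}$ for all $p\in\Gamma$. Fix $\xi>0$ with $\xi\|A\|^2<1$. Starting from $x_1\in C$, let*
$$\begin{cases}u_n=T_{r_n}^{(F_1,\varphi_1)}\big(I-\xi A^*(I-T_{r_n}^{(F_2,\varphi_2)})A\big)x_n,\\ y_n=P_C(u_n-\lambda_nDu_n),\\ x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_nz_n,\end{cases}\tag{3.1}$$
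*where $z_n\in Sy_n$ is arbitrary and $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$. Assume that*

- *(B1) $\sum_n\alpha_n=\infty$ and $\alpha_n/(\beta_n\gamma_n)\to0$;*
- *(B2) the pairs $\theta_n=(r_n,\lambda_n)$ lie in a compact set $\Theta\subset(0,\infty)\times(0,2\tau)$.*

*Then $\Gamma$ is closed and convex, and $\{x_n\}$ converges strongly to the unique point $z$ with $z=P_\Gamma g(z)$.*

*Proof* Write $T_r^i=T_r^{(F_i,\varphi_i)}$. For $\theta=(r,\lambda)\in\Theta$ define on $C$
$$E_r=(I-T_r^2)A,\qquad U_r=T_r^1(I-\xi A^*E_r),\qquad V_\lambda=P_C(I-\lambda D),\qquad W_\theta=V_\lambda U_r.$$
Thus $z_n\in SW_{\theta_n}x_n$. Since $I-T_r^2$ is firmly nonexpansive and $\xi\|A\|^2<1$,
$$\langle A^*E_rx-A^*E_ry,x-y\rangle\ge\|E_rx-E_ry\|^2\ge\xi\|A^*E_rx-A^*E_ry\|^2.\tag{3.2}$$
So Lemma 2.2 applies to $U_r$ (with $\mu=\sigma=\xi$) as well as to $V_\lambda$, and $W_\theta$ is nonexpansive.

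**Step 1.** *For every $\theta\in\Theta$ we have $F(SW_\theta)=\Gamma$, and this set is closed and convex.*

By Lemma 2.4(2) and (2.1), for $x\in C$,
$$x\in\Gamma\iff E_rx=0,\quad U_rx=x,\quad V_\lambda x=x,\quad x\in Sx.\tag{3.3}$$
Hence $\Gamma\subset F(SW_\theta)$. Let $p\in\Gamma$. As $Sp=\{p\}$, (2.3) gives
$$\|v-p\|\le\|V_\lambda U_rx-p\|\le\|U_rx-p\|\le\|x-p\|\qquad\forall x\in C,\ v\in SW_\theta x.\tag{3.4}$$

If $x\in SW_\theta x$, take $v=x$. Then equality holds throughout (3.4). Lemma 2.2 for $U_r$ gives $U_rx=x$ and $A^*E_rx=A^*E_rp$, so $E_rx=E_rp=0$ by (3.2). Lemma 2.2 for $V_\lambda$ now gives $V_\lambda x=x$. Therefore $x\in SW_\theta x=Sx$, and $x\in\Gamma$ by (3.3).

It follows that
$$\Gamma=\{p\in C:\|v-p\|\le\|x-p\|\ \text{ for all }x\in C,\ v\in SW_\theta x\}.$$
One inclusion is (3.4). For the other, the choice $x=p$ gives $SW_\theta p=\{p\}$. Each condition on the right is the affine inequality $2\langle x-v,p\rangle\le\|x\|^2-\|v\|^2$ in $p$, so $\Gamma$ is closed and convex.

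**Step 2.** *If $x_n\rightharpoonup w$ and $x_n-z_n\to0$ along a subsequence, then $w\in\Gamma$.*

All limits in this step are along that subsequence, which we refine so that $\theta_n\to\theta=(r,\lambda)\in\Theta$. We have $w\in C$, because $C$ is weakly closed. Both $T_r^ix$ and $V_\lambda x$ are nonexpansive in $x$ and continuous in the parameter (for $T_r^i$, by Lemma 2.4(3)). They are therefore jointly continuous, and $W_{\theta_n}w\to W_\theta w$.

Let $q_n$ be a point of the compact set $SW_\theta w$ nearest to $z_n$. Refining again, assume that $q_n\to q\in SW_\theta w$. By (2.3),
$$\|z_n-q_n\|\le\|W_{\theta_n}x_n-W_\theta w\|\le\|x_n-w\|+\|W_{\theta_n}w-W_\theta w\|.$$
Thus $\|x_n-q\|\le\|x_n-w\|+o(1)$. The subsequence converges weakly to $w$ and so is bounded, whence
$$\|w-q\|^2=\lim\big(\|x_n-q\|^2-\|x_n-w\|^2\big)\le0.$$
So $w=q\in SW_\theta w$, and $w\in\Gamma$ by Step 1.

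**Step 3.** *Strong convergence.*

By Step 1, $P_\Gamma g$ is a well-defined contraction of $C$, so it has a unique fixed point $z\in\Gamma$. Put $h=g(z)-z$, $\kappa=1-k$ and $s_n=\|x_n-z\|^2$. We have $\|z_n-z\|\le\|x_n-z\|$ by (3.4), and
$$x_{n+1}-z-\alpha_nh=\alpha_n\big(g(x_n)-g(z)\big)+\beta_n(x_n-z)+\gamma_n(z_n-z).\tag{3.5}$$
The triangle inequality gives $\|x_{n+1}-z\|\le(1-\kappa\alpha_n)\|x_n-z\|+\alpha_n\|h\|$. By induction,
$$\|x_n-z\|\le M:=\max\{\|x_1-z\|,\|h\|/\kappa\}.$$

The squared norm of the left side of (3.5) is at least $s_{n+1}-2\alpha_n\langle h,x_{n+1}-z\rangle$. By (2.2) and $k^2\le k$, that of the right side is at most $(1-\kappa\alpha_n)s_n-\beta_n\gamma_n\|x_n-z_n\|^2$. Hence
$$s_{n+1}\le(1-\kappa\alpha_n)s_n+\alpha_nt_n,\qquad t_n:=2\langle h,x_{n+1}-z\rangle-\frac{\beta_n\gamma_n}{\alpha_n}\|x_n-z_n\|^2.\tag{3.6}$$

Fix $\varepsilon>0$. We claim that $t_n\le\kappa\varepsilon$ for all large $n$. Otherwise there is a subsequence along which $t_n>\kappa\varepsilon$ and, by boundedness, $x_n\rightharpoonup w$ for some $w$. Along it, $t_n>0$ and (B1) give
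$$\|x_n-z_n\|^2\le2M\|h\|\,\frac{\alpha_n}{\beta_n\gamma_n}\to0,$$
so $w\in\Gamma$ by Step 2. Since (B1) implies $\alpha_n\to0$, we also have
$$x_{n+1}=x_n+\alpha_n\big(g(x_n)-x_n\big)+\gamma_n(z_n-x_n)\rightharpoonup w.$$
Thus $\kappa\varepsilon\le2\langle h,w-z\rangle$. This contradicts (2.1) for $z=P_\Gamma g(z)$, and the claim follows.

So there is $m$ such that (3.6) yields $s_{n+1}-\varepsilon\le(1-\kappa\alpha_n)(s_n-\varepsilon)$ for all $n\ge m$. Consequently
$$s_{n+1}\le\varepsilon+M^2\prod_{j=m}^n(1-\kappa\alpha_j).$$
The product tends to $0$ because $\sum_j\alpha_j=\infty$. As $\varepsilon$ was arbitrary, $x_n\to z$. □

**Remark 3.2** The proof also bypasses two delicate points in [15]. Step 5.2 there applies upper semicontinuity of $F_2$ and $\varphi_2$ along a sequence known only to converge weakly, whereas we take no limit inside a bifunction. Step 6 there applies Xu's lemma after observing that an error term $\delta_n$ tends to $0$, although the lemma requires $\limsup\delta_n/\alpha_n\le0$ or $\sum|\delta_n|<\infty$. In (3.6) the contribution of the contraction is absorbed into the factor $1-\kappa\alpha_n$, which removes this difficulty.

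We now recover the theorem of Phuengrattana and Klanarong.

**Corollary 3.3** ([15, Theorem 3.1]) *Let $C,Q,A,D,S,g$, the bifunctions and $\Gamma\neq\emptyset$ be as in Theorem 3.1, with $Sp=\{p\}$ for all $p\in F(S)$. Let $\xi\in(0,1/L)$, where $L$ is the spectral radius of $A^*A$. Let $r_n\in(0,1)$ and $\lambda_n\in[a,b]\subset(0,2\tau)$, and let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$. Generate $\{x_n\}$ from $x_1\in C$ by (3.1), with $z_n\in Sy_n$ satisfying*
$$\|z_{n+1}-z_n\|\le\mathcal H(Sy_{n+1},Sy_n)+\varepsilon_n,\qquad\varepsilon_n\to0.\tag{3.7}$$
*Assume that*

- *(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- *(C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;*
- *(C3) $\gamma_n\ge c$ for some $c\in(0,1)$;*
- *(C4) $\liminf r_n>0$ and $\sum_n|r_{n+1}-r_n|<\infty$;*
- *(C5) $\lambda_{n+1}-\lambda_n\to0$.*

*Then $x_n\to z\in\Gamma$, where $z=P_\Gamma g(z)$.*

*Proof* Since $A^*A$ is self-adjoint, $L=\|A^*A\|=\|A\|^2$. Conditions (C1)–(C3) imply (B1). By (C4), $\inf_nr_n>0$, so (B2) holds with $\Theta=[\inf_nr_n,1]\times[a,b]$. Apply Theorem 3.1. □

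The selection rule (3.7), the summability in (C4) and condition (C5) were not used. Neither were the coercivity clause and the further semicontinuity hypotheses of [15]. Relaxed conditions on the weights of Halpern-type iterations have been studied before, for example by Yu and Wang [21], and we claim no novelty for the form of (B1).

**Example 3.4** Take
$$\alpha_n=\frac1{n+3},\quad\beta_n=\frac1{\sqrt{n+3}},\quad\gamma_n=1-\alpha_n-\beta_n,\quad r_n=\frac{2+(-1)^n}4,\quad\lambda_n=2\tau r_n.$$
These parameters violate (C2), (C4) and (C5). However, $\gamma_n\ge1/4$ and $\alpha_n/(\beta_n\gamma_n)\le4/\sqrt{n+3}$, so (B1) holds. The pairs $\theta_n$ take only two values, both in $(0,\infty)\times(0,2\tau)$, so (B2) holds. For any data as in Theorem 3.1, the iteration therefore converges strongly, whichever points $z_n\in Sy_n$ are chosen.

## 4 Conclusion

The convergence theorem of [15] follows from three facts: the solution set equals $F(SW_\theta)$ for every admissible $\theta$, Opial's argument tolerates a compact parameter, and the outer convex combination yields the recursion (3.6). No residual of an inner step has to be estimated, and no comparison of consecutive selections or parameters is made. As a result, in the setting of Theorem 3.1, conditions (B1) and (B2) replace (C1)–(C5) and the selection rule.
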